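# Eliminating Majority Illusions in Dense Networks: Unit Interval Graphs and Clique-Width

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a social network is under *majority illusion* when most of its neighbours hold the opinion of the global minority. Removing all illusions by influencing as few agents as possible is a form of vector domination, in which every vertex demands a prescribed number of selected neighbours. We study these problems on two kinds of networks that may contain large cliques.

On unit interval graphs, we prove that illusion elimination, total vector domination and $k$-domination (with $k$ part of the input) are NP-hard, and XNLP-hard when parameterised by the largest demand. This answers the questions of Chiarelli et al. on $k$-domination and on vector demands in these graphs. On the positive side, given a clique-width expression with $w$ labels, we compute a $(1+\varepsilon)$-approximate solution to each of these problems in deterministic time $(w/\varepsilon)^{O(w)}n^{O(1)}$. The algorithm allows arbitrary demands and non-negative vertex costs, and it meets every demand in full. It also yields an efficient PTAS for unit interval graphs.

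## 1 Introduction

People estimate public opinion by looking at their own contacts. If most contacts of an agent support the option that is losing in the whole population, the agent is under *majority illusion* [18]. Grandi et al. [14] began the algorithmic study of this phenomenon and considered removing illusions by editing edges.

Fioravantes et al. [13] proposed to persuade a few agents instead, which gives the problem Eliminating Illusion (EI). They proved it NP-hard on planar bipartite graphs and XNLP-hard parameterised by pathwidth. They also gave algorithms for small vertex cover number and small treewidth, and a PTAS for planar graphs. Later work treats directed networks [15] and the detection of illusions [23].

The algorithms of [13] need sparse networks, whereas social networks contain large, tightly knit groups. We consider two basic models with such groups. In the first, agents occupy positions on a line, such as a political spectrum, and know those who are close to them. These networks are the *unit interval graphs*. In the second, the network is assembled recursively from groups that each show only a few patterns of contact to the outside. These are the graphs of bounded *clique-width*.

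**Related problems of independent interest.** As observed in [13], EI is closely tied to Total Vector Domination (TVD). In TVD, every vertex must have a prescribed number of selected neighbours. In Vector Domination, only unselected vertices must. The case of Vector Domination in which all demands equal $k$ is $k$-Domination. These problems have logarithmic approximations, and they are polynomial on trees, cographs and threshold graphs [9].

On interval graphs, demands of at most $k$ can be handled in time $n^{O(k)}$ [2, 5]. Chiarelli et al. [6] solved $k$-Domination and its total variant on unit interval graphs in time $O(n^{3k})$. They left open whether these problems are fixed-parameter tractable in $k$ on that class, and whether the vector versions are polynomial there.

For bounded clique-width, Vector Domination is polynomial, with an exponent that depends on the width [8]. Its special case Bounded-Degree Deletion is W[1]-hard already for treewidth [3]. Lampis [17] obtained an FPT approximation scheme for that special case on clique-width, but it *violates the degree bound* by a factor $1+\varepsilon$. The meta-theorem of Dreier, Ganian and Hamm [12] also relaxes the numerical constraints. Chu and Lin [7] avoid the violation for unweighted Vector Domination parameterised by treewidth. We know of no earlier scheme for clique-width that respects the demands.

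**Our contribution.** We first show that one dimension is enough for hardness (Theorem 1). On unit interval graphs, EI, TVD and $k$-Domination are NP-hard, and XNLP-hard parameterised by the largest demand $k$. Moreover, a running time $f(k)n^{o(k)}$ would give a running time of the same form for Clique. This answers the questions of [6] for $k$-Domination and for both vector versions. Total domination with a single common demand is not covered.

We then show that the violation of demands is unnecessary (Theorem 2). Given a $w$-expression, the weighted versions of all these problems can be approximated within $1+\varepsilon$ in time $(w/\varepsilon)^{O(w)}n^{O(1)}$, with every demand met. We use the rounded counters of Lampis, but centre the rounding at previously computed sets. A vertex that ends up short then usually has many unselected neighbours in those sets, and a cheap part of them repairs the shortage.

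Finally, we derive a $(1/\varepsilon)^{O(1/\varepsilon)}n^{O(1)}$-time scheme for unit interval graphs (Theorem 3). By Theorem 1, it cannot be made fully polynomial unless P = NP.

## 2 Preliminaries

Graphs are simple and undirected, and $n=|V|$. We write $N(v)$ and $N[v]$ for the open and closed neighbourhoods, $[q]=\{1,\dots,q\}$, and $\mathbf 1[\cdot]$ for an indicator. A labelling $f:V\to\{0,1\}$ is given in which $0$ is the strict majority. A vertex is *under illusion* if it has more neighbours labelled $1$ than neighbours labelled $0$.

> **Eliminating Illusion**
> **Input:** A graph $G=(V,E)$ and a labelling $f$.
> **Task:** Change as few labels as possible so that no vertex is under illusion.

Changing a $0$ into a $1$ never helps, so a solution is a set of vertices labelled $1$. The *demand* of a vertex is the number of its neighbours that must be relabelled. In hardness statements we mean the decision versions, which have a budget.

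**Parameterised complexity.** XNLP is the class of problems solvable non-deterministically in time $f(k)n^{O(1)}$ and space $f(k)\log n$. Hardness for XNLP implies W[$t$]-hardness for every $t$ [4].

**Structural parameters.** A *unit interval graph* has points of the real line as vertices, two of them adjacent when their distance is at most $1$. We use the following characterisation [20]. Take a linear order on the vertices and a non-decreasing map $r$ with $r(u)\ge u$, and join $u<v$ exactly when $v\le r(u)$. The result is a unit interval graph, and every closed neighbourhood is an interval of the order. The class is closed under deleting vertices and under replacing a vertex by a clique of twins.

A *$w$-expression* builds a graph from single vertices carrying labels in $[w]$. It uses disjoint unions, renamings of a label, and insertions of all edges between two label classes. The *clique-width* is the least possible $w$.

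**Approximation.** An *efficient PTAS* (EPTAS) returns a feasible solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ in time $f(\varepsilon)n^{O(1)}$. Polynomial factors in the encoding length of the costs are suppressed.

## 3 Connection to vector domination

The reductions between EI and TVD in [13] attach pendant paths, so they do not preserve unit interval graphs. We therefore prove hardness for each problem directly. For the algorithms we use a common generalisation.

> **Two-Demand Domination**
> **Input:** A graph $G=(V,E)$, costs $c:V\to\mathbb Q_{\ge0}$, and integers $0\le d_1(v)\le d_0(v)\le n$ for $v\in V$.
> **Task:** Find a cheapest $S\subseteq V$ with $|N(v)\cap S|\ge d_S(v)$ for all $v$, where $d_S(v)=d_1(v)$ if $v\in S$ and $d_S(v)=d_0(v)$ otherwise.

TVD is the case $d_1=d_0$, and Vector Domination is the case $d_1=0$. Deleting vertices to reach maximum degree $\Delta$ is the case $d_1=0$ and $d_0(v)=\max\{0,\deg(v)-\Delta\}$. EI is the case $d_0(v)=d_1(v)=\lceil\deg(v)/2\rceil$ and $c=f$.

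Supersets of feasible sets are feasible. An instance is therefore feasible exactly when $V$ is, and we assume this from now on.

**Lemma 1.** *A feasible set of cost at most $(1+\ln 2n)\mathrm{OPT}$ can be found in polynomial time.*

*Proof.* Let
$$g(S)=\sum_v\min\{d_0(v),\ |N(v)\cap S|+(d_0(v)-d_1(v))\mathbf 1[v\in S]\}.$$
A set $S$ is feasible exactly when $g(S)=g(V)$. The function $g$ is integer-valued, non-decreasing and submodular, with $g(\emptyset)=0$ and $g(\{u\})\le2n$. For such functions, the greedy algorithm reaches the value $g(V)$ at a cost within a factor $1+\ln\max_u g(\{u\})$ of the optimum [24]. ∎

## 4 The problem is hard on a line

We reduce from Chained Multicoloured Clique. Its input is a graph $H$ whose vertices are partitioned into sets $V_{i,c}$, with $i\in[\rho]$ and $c\in[\kappa]$. One vertex must be picked from each set, so that picked vertices whose first indices differ by at most one are adjacent. The problem is XNLP-hard parameterised by $\kappa$ [4]. For $\rho=1$ it is the NP-hard problem Multicoloured Clique. We may assume $\kappa\ge2$.

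We pass through a problem about $K$ registers, whose values may drop at any time but rise only when they are reset.

> **Lossy Registers**
> **Input:** Integers $K,q$ and a sequence of stages. Stage $j$ has a set $R_j\subseteq[K]$ and a list $\varphi_{j,1},\dots,\varphi_{j,q}$ of partial maps from $[K]$ to $[q]$.
> **Task:** Are there vectors $x_j\in[q]^K$ such that each $x_j$ extends a map on list $j$, and $x_j(i)\le x_{j-1}(i)$ whenever $j>1$ and $i\notin R_j$?

**Lemma 2.** *Chained Multicoloured Clique reduces in logarithmic space to Lossy Registers with $K=4\kappa$.*

*Proof.* Let $q=|V(H)|+|E(H)|$ and number the vertices of $H$. Reserve two registers for each colour $c$ and each parity of $i$. They store vertex number $x$ of $V_{i,c}$ as the pair $(x,q+1-x)$.

For $i=1,\dots,\rho$ in turn, create one stage for each pair of distinct sets $V_{i,c},V_{i',c'}$ with $i'\in\{i-1,i\}$. Its list has one entry for each edge between the two sets, prescribing the four registers that store the endpoints. Repeat entries to reach length $q$; an empty list means that the answer is no. The first stage for $i$ resets the registers of the parity of $i$, and there are no other resets.

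A chained clique clearly gives suitable vectors. Conversely, between two stages that mention $V_{i,c}$, neither of its registers can rise, and their sum is $q+1$ at both stages. So all these stages name the same vertex of $V_{i,c}$, and the named vertices form a chained clique. ∎

**Theorem 1.** *On unit interval graphs, each of the following problems is NP-hard, and XNLP-hard parameterised by $k$:*

1. *$k$-Domination, with $k$ part of the input;*
2. *TVD with all demands in $\{k-1,k\}$;*
3. *EI with all demands at most $k$.*

*An $f(k)n^{o(k)}$-time algorithm for any of them would give an $f'(\kappa)n^{o(\kappa)}$-time algorithm for finding a clique of size $\kappa$.*

In the reduction, a solution consists of $k$ *tracks* that run along the line. The offset of a track is the value of a register, and it can slip to the left but not to the right. Two tracks interact through a single missing edge. To neutralise slipping, we repeat the checks until one repetition sees no change, a device used for example in [19].

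*Proof.* Take an instance of Lossy Registers and put $k=K+1$. We add a register number $k$, called the *bus*, whose value selects an entry of the current list.

**Marks.** There are marks $a_0,\dots,a_{Kq}$ and $b_0,\dots,b_q$. For $x\in[q]$, the $x$-th mark of register $i\le K$ is $a_{(i-1)q+x}$, and the $x$-th mark of the bus is $b_x$. The $q$-th mark of a register is its *top*. We write $m^-$ for the predecessor of a mark $m$ in its own sequence.

The *fences* are $a_0$, $b_0$ and the $k$ tops. Their *levels* are $\ell(a_{iq})=i$ for $0\le i\le K$, $\ell(b_0)=k-1$ and $\ell(b_q)=k$. Thus register $i$ lies between a fence of level $i-1$ and a fence of level $i$.

The $a$-marks are *active* at even times and *passive* at odd times. For the $b$-marks it is the other way round. We use the same words for their registers.

**The schedule.** We define linear orders $\pi_0,\dots,\pi_\tau$ of all marks. Each of them keeps the $a$-marks in order and the $b$-marks in order. The *home order* puts all $b$-marks first.

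Either $\pi_t=\pi_{t-1}$, or $\pi_t$ arises by moving one mark that is active at time $t$ one place to the left, over a passive mark. Hence any exchange of a neighbouring $a$-mark and $b$-mark is possible at one of any two consecutive times.

A *test* of a pair $(a,b)$, where $a\ne a_0$ and $b\ne b_0$, is a designated exchange at an even time $t$. In it, the following marks are consecutive:
$$\pi_{t-1}:\ a^-,\,b^-,\,b,\,a\qquad\qquad \pi_t=\pi_{t+1}:\ a^-,\,b^-,\,a,\,b.$$
To perform a test from the home order, move $a_0,\dots,a^-$ one after another to just before $b^-$, and move $a$ to just after $b$. Then make the designated exchange, and undo all moves.

Stage $j$ has tests for each $y\in[q]$ and each register $i$ in the domain of $\varphi_{j,y}$.

- For $k$-Domination, we test $(a,b_y)$, where $a$ is the $\varphi_{j,y}(i)$-th mark of register $i$.
- For TVD and EI, we test $(a,b_y)$ for every *other* mark $a$ of register $i$.

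A *sweep* performs each test of the stage once.

Times $0$ and $1$ have the home order, and then the stages follow. Stage $j$ begins with two times in the home order. The bus and the registers of $R_j$ are *reset*, each at the one of these two times at which it is passive. The stage continues with $kq$ sweeps.

After the last stage, the home order is kept for three or four more times, so that $\tau$ is odd. The first $K$ registers are reset at time $\tau-2$, and the bus at time $\tau-1$.

**The skeleton.** There is a node $(m,t)$ for every mark $m$ and time $t$. It is active or passive as $m$ is at time $t$. The nodes of time $t$ form *layer* $t$. Order the nodes first by time, and within layer $t$ by $\pi_t$. For $t<\tau$ put
$$r(m,t)=\begin{cases}(m,t+1)&\text{if } m \text{ is active at time } t+1,\\ \text{the node just before }(m,t+1)&\text{otherwise.}\end{cases}$$
On layer $\tau$, let $r$ be the last node.

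This map is non-decreasing. That is immediate for two marks that keep their relative order, and two marks that are exchanged receive the same value.

For each test of $(a,b)$ at time $t$, lower $r(b,t-1)$ from $(a,t)$ to $(b^-,t)$. This removes one edge. The map stays non-decreasing, since $r(b^-,t-1)=(a^-,t)$. So $r$ defines a unit interval graph in which every layer is a clique. Two facts follow directly from the definition.

- **(F1)** If $m$ is passive at time $t$, then $N[(m,t)]$ lies strictly after $(m,t-1)$ and not after $(m,t+1)$, whenever these nodes exist.
- **(F2)** For a test of $(a,b)$ at time $t$, the set $N[(a,t)]$ lies strictly after $(b,t-1)$, and $r(a,t)=r(b^-,t)=(b^-,t+1)$.

We now delete the following nodes, but keep using their names as positions in the order:

- for each reset at time $t$, the nodes $(m,t)$ of the non-top marks of that register;
- at times $0,1,\tau-1,\tau$, all active nodes except those of the tops;
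- at time $0$, all passive nodes except $(b_q,0)$;
- at time $\tau$, all passive nodes except $(a_0,\tau)$.

**The three instances.** The budget is $B=k(\tau+1)/2$. Each remaining node becomes a clique of twins. Selected vertices are called *tokens*. The *load* of a vertex, or of its node, is the number of tokens in its closed neighbourhood.

For *$k$-Domination*, an active node becomes one vertex and a passive node becomes $B+1$ vertices.

For *TVD*, every node becomes one vertex. Its demand is $k$ if it is passive, and $k-1$ if it is active.

For *EI*, we proceed in three steps.

1. Every node becomes two twins labelled $0$ and $1$, with one exception. For a test of $(a,b)$ at time $t$, the node $(b^-,t)$ becomes one vertex labelled $0$, and $(a,t)$ becomes one vertex labelled $1$.
2. For each even $t$ with $0\le t\le\tau+1$, insert a clique $W_t$ of $2k-1$ vertices labelled $1$ between layers $t-1$ and $t$. Join it to those of these two layers that exist.
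3. At each end of the order, add a clique labelled $0$ that is larger than the whole graph of steps 1 and 2. Join these two cliques only to $W_0$ and $W_{\tau+1}$, respectively.

Last neighbours are still non-decreasing along the order, so this is a unit interval graph, and (F1) and (F2) still hold. The label $0$ is the strict majority. No vertex of $W_0$, $W_{\tau+1}$ or the end cliques is ever under illusion.

Let $v$ be any other vertex, and count $+1$ for label $0$ and $-1$ for label $1$. We claim that the sum over $N[v]$ is $1-2k$ or $2-2k$. Indeed, $N[v]$ contains exactly one clique $W_t$, and twins cancel. The two exceptional vertices of a test are consecutive, so they cancel unless $N[v]$ begins with $(a,t)$ or ends with $(b^-,t)$. The first case is impossible by (F2), and the second adds $1$.

Each token in $N[v]$ raises the sum by $2$. Subtracting the label of $v$ itself gives:

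- **(F3)** A vertex $v$ as above whose final label is $0$ is free of illusion exactly when its load is at least $k$. If its final label is $1$, the threshold is $k-1$.

In particular, all demands are at most $k$.

**From registers to tokens.** Suppose that the vectors $x_j$ solve the register instance, and that $x_j$ extends $\varphi_{j,y_j}$.

Start every register at value $q$. At the beginning of stage $j$, change the first $K$ registers to $x_j$ and the bus to $y_j$. Each register changes across the one of the two opening times at which it is passive. Across the final resets, change all values back to $q$. Values then rise only across resets.

At every time at which a register is active, put a token on the node of the mark of its value. For EI, use the vertex labelled $1$. This gives $k$ disjoint *tracks*, with $B$ tokens in total.

We show that each track has a token in the closed neighbourhood of every remaining node $u$, with one kind of exception. Suppose that $u$ lies between consecutive tokens $(m,t-1)$ and $(m',t+1)$ of the track, and is not adjacent to the first. By the definition of $r$, either $u\ge(m,t)$, or a pair $(a,m)$ is tested at time $t$ and $u=(a,t)$. The latter is the exception.

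Assume $u\ge(m,t)$. Then in fact $u\ge(m',t)$. This is clear if $m'\le m$. If $m'>m$, the register is reset at time $t$, and all nodes from $(m,t)$ to just before $(m',t)$ were deleted. Hence $r(u)\ge r(m',t)=(m',t+1)$, so $u$ is adjacent to the second token.

It remains to consider the ends of the track. A node before its first token lies in the clique that runs from $(b_q,0)$ to $(b_q,1)$, and so does that token. A node after its last token lies in the clique that runs from $(a_q,\tau-1)$ to $(a_0,\tau)$, and so does that token.

Thus every node has load at least $k$, except for the nodes $(a,t)$ of tests $(a,b_{y_j})$ in stage $j$. These have load at least $k-1$. By the choice of tests, such a node carries a token in the $k$-Domination instance, and carries none in the other two. The cliques $W_2,W_4,\dots,W_{\tau-1}$ have load $k$. The tokens therefore form a solution in all three cases.

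**From tokens to registers.** Consider a solution with at most $B$ tokens. *Every remaining passive node has load at least $k$.* For $k$-Domination, one of its $B+1$ vertices is unselected. For TVD, its demand is $k$. For EI, it contains a vertex labelled $0$, and (F3) applies.

For $m$ active at time $t$, define
$$h(m,t)=(\text{number of tokens at or before }(m,t))-k\lfloor t/2\rfloor .$$
By (F1), whenever $0<t<\tau$ and the passive node $(m,t)$ was not deleted,
$$h(m,t+1)\ge h(m,t-1).\tag{1}$$

Let $m$ be a fence. Then (1) applies at all its passive times strictly between $0$ and $\tau$. We bound $h(m,\cdot)$ at both ends.

- The load of $(b_q,0)$ forces at least $k$ tokens at or before $(b_q,1)$. The last $k$ nodes of this range are the tops, and each holds at most one token. So $h(m,t)\ge\ell(m)$ at the first active time of $m$.
- The load of $(a_0,\tau)$ forces at least $k$ tokens after $(a_0,\tau-1)$. The first $k$ nodes of this range are again the tops, each holding at most one token. So at the last active time $t$ of $m$, at least $k-\ell(m)$ tokens follow $(m,t)$. As $k\lfloor t/2\rfloor=B-k$, we get $h(m,t)\le\ell(m)$.

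Consequently $h(m,t)=\ell(m)$ for every fence $m$ at all its active times.

Hence, whenever register $i$ is active, exactly one token lies after its lower fence and at or before its top. Define its *value* as the least $x$ such that this token lies at or before its $x$-th mark. For the $x$-th mark $m$ of register $i$, we then have
$$h(m,t)=i-1+\mathbf 1[\text{value}\le x].$$
By (1), values rise only across resets.

During the sweeps of one stage, values drop at most $k(q-1)$ times in total. So one of the $kq$ sweeps of stage $j$ contains no time across which a value changes. Let $x_j$ list the values of the first $K$ registers in that sweep, and let $y$ be the value of the bus. The inequalities required between $x_{j-1}$ and $x_j$ hold. We show that $x_j$ extends $\varphi_{j,y}$.

Consider a test of $(a,b)$ with $b=b_y$, at a time $t$ in this sweep. By (F2) and (F1),
$$\operatorname{load}(a,t)\le k+h(b^-,t+1)-h(b,t-1)=k-1,$$
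$$\operatorname{load}(b^-,t)\le k+h(b^-,t+1)-h(b^-,t-1)=k.$$

For $k$-Domination, the first bound forces $(a,t)$ to be selected. Its register therefore has the value prescribed by $\varphi_{j,y}$.

For TVD and EI, suppose that the register had the value of $a$. Since $a^-,b^-,a$ are consecutive, its token would lie on $(b^-,t)$ or on $(a,t)$.

- In TVD, that token would have at most $k-1$ or $k-2$ selected neighbours, respectively. Both are below the demand.
- In EI, the node $(b^-,t)$ has no vertex labelled $1$, and a token on $(a,t)$ would be under illusion by (F3).

All values other than the prescribed one are therefore excluded, so $x_j$ extends $\varphi_{j,y}$.

Finally, the schedule has polynomial length, and each of its orders is described by a constant number of counters. The construction thus takes logarithmic space. With Lemma 2, it gives polynomial-size reductions with $k=4\kappa+1$, and all claims follow. ∎

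## 5 Structural parameters: clique-width

**Theorem 2.** *Given an instance of Two-Demand Domination, a $w$-expression of its graph and $0<\varepsilon\le1/2$, a feasible set of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time $(w/\varepsilon)^{O(w)}n^{O(1)}$.*

Rounded counters, as in [17], leave each vertex short by a small fraction of its demand. This may be expensive to repair, because the vertex need not have any cheap unselected neighbours. We make the shortage proportional to the local *difference* between the output and a known set instead. The idea is related to the use of residual demands in covering programs [16]. Balancing a clique-width decomposition goes back to [11]; the version below keeps only $O(w)$ counters at a time.

**Lemma 3.** *Given also sets $T_0,\dots,T_{i-1}\subseteq V$, where $i\ge1$, and $0<\delta\le1/2$, one can compute in time $(i\log n/\delta)^{O(w)}n^{O(1)}$ a set $S$ with $c(S)\le\mathrm{OPT}$ and*
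$$d_S(v)-|N(v)\cap S|\le\delta\,|N(v)\cap(S\triangle T_j)|\qquad\text{for all }v\in V\text{ and }j<i.\tag{2}$$

*Proof.* Assume $n\ge2$.

**Sets on arcs.** The unions of the expression form a rooted binary tree with leaf set $V$. Let $V_t$ be the set of leaves below a node $t$. Partition $V_t$ into classes according to the neighbourhood outside $V_t$. Vertices with equal labels at $t$ fall in the same class, so there are at most $w$ classes.

Each tree edge gives two arcs. For an arc $e$, let $A_e$ be the set of leaves on the side of its tail. We define a family $\mathcal F_e$ of at most $w$ subsets of $A_e$.

- If $e$ goes from $t$ to its parent, then $\mathcal F_e$ consists of the classes of $V_t$.
- If $e$ goes from the parent to $t$, then $\mathcal F_e$ consists of the sets $N(C)\setminus V_t$, where $C$ is a class of $V_t$.

At a leaf $v$, these two families are $\{\{v\}\}$ and $\{N(v)\}$. We need the following property.

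**(P)** If $e$ precedes $e'$ on a directed path of the tree and $X\in\mathcal F_{e'}$, then $X\cap A_e$ is a disjoint union of members of $\mathcal F_e$.

By induction, it suffices to check consecutive arcs. If both go up, the classes of the child refine those of the parent. If $e$ goes up from a node and $e'$ goes down to its sibling, each class of the former is complete or anticomplete to each class of the latter. If both go down, then $X\cap A_e$ is itself a member of $\mathcal F_e$.

**Balancing.** We split the tree recursively into connected *pieces*, one edge at a time, until only single nodes remain. Each piece will have at most three boundary edges.

If a piece has at most two, split it so that each part has at most three quarters of its nodes. This is possible because the maximum degree is three.

If a piece has three, take the node from which they lie in three different directions, and cut off the branches at this node in turn. Each branch has two boundary edges. The remainder keeps three and ends as a single node.

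The depth of the recursion is $h=O(\log n)$.

**Gates.** Let $V_Q$ be the set of graph vertices in a piece $Q$. The *inputs* of $Q$ are the members of $\mathcal F_e$, for the arcs $e$ entering $Q$. Its *outputs* are the sets $X\cap V_Q$ with $X\in\mathcal F_e$, for the arcs $e$ leaving $Q$. There are at most $3w$ of each, and we call them the *gates* of $Q$.

Suppose that $Q$ splits into $Q_1$ and $Q_2$, and let $g$ be the arc from $Q_2$ to $Q_1$. The following statements hold, also with $Q_1$ and $Q_2$ exchanged.

1. *Each output of $Q$ is a disjoint union of outputs of $Q_1$ and $Q_2$.* Let $X\in\mathcal F_e$, where $e$ leaves $Q$ from $Q_1$, say. Then $X\cap V_{Q_1}$ is an output of $Q_1$. Property (P) for $g$ and $e$ decomposes $X\cap V_{Q_2}$ into outputs of $Q_2$.

2. *Each input of $Q_1$ is a disjoint union of inputs of $Q$ and outputs of $Q_2$.* An input of $Q_1$ is either an input of $Q$ or a set $X\in\mathcal F_g$. In the latter case, $X$ consists of the output $X\cap V_{Q_2}$ and the sets $X\cap A_e$, where $e$ enters $Q$ at a node of $Q_2$. Apply (P) to these sets.

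Fix such decompositions. They form a circuit of depth at most $2h$, which computes the outputs bottom-up and then the inputs top-down. Its sources are the outputs of single nodes, which are empty or singletons. The only input of the piece $\{v\}$ is $N(v)$.

**Rounding.** Let $\gamma=\delta/(4h)$. Let $\mathcal D$ be the set of integers $\pm u2^s$, with integers $s\ge0$ and $0\le u\le2/\gamma+1$.

For every integer $y$ there is $y'\in\mathcal D$ with $y\le y'\le y+\gamma|y|$. If $\gamma|y|<1$, take $y'=y$. Otherwise, round $y$ up to a multiple of the largest power of two that is at most $\gamma|y|$.

The *grid* of a gate $X$ consists of $|X|$ and all numbers $|T_j\cap X|+y$ in $[0,|X|]$, where $j<i$ and $y\in\mathcal D$. It has $O(i\log n/\gamma)$ points. Rounding an integer $s\in[0,|X|]$ up to this grid increases it by at most
$$\gamma\,\bigl|s-|T_j\cap X|\bigr|,$$
simultaneously for every $j<i$.

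For $S\subseteq V$, give each source $X$ the value $z(X)=|S\cap X|$. Give every other gate the sum of the values of its parts, rounded up to its grid. Inductively, $|S\cap X|\le z(X)\le|X|$.

Fix $j$ and put $\Delta(X)=|X\cap(S\triangle T_j)|$. We claim that a gate of depth at most $p$ satisfies
$$z(X)-|S\cap X|\le\bigl((1+\gamma)^p-1\bigr)\Delta(X).\tag{3}$$
Since $\Delta$ is additive over disjoint sets, induction shows that the parts of $X$ have total error $E\le((1+\gamma)^{p-1}-1)\Delta(X)$. The sum of their values differs from $|T_j\cap X|$ by at most $\Delta(X)+E$. So the error after rounding is at most $E+\gamma(\Delta(X)+E)$, which proves (3).

For $p\le2h$, the factor in (3) is at most $e^{\delta/2}-1\le\delta$.

**The dynamic program.** We compute a cheapest $S$ such that $z(N(v))\ge d_S(v)$ for all $v$. Every feasible set qualifies, because we round up. Hence $c(S)\le\mathrm{OPT}$, and (3) gives (2).

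Let $Q$ be a piece, let $\alpha$ assign values to its outputs, and let $\beta$ assign values to its inputs. A subset of $V_Q$, together with $\beta$, determines the values of all gates of all pieces inside $Q$. Let $M[Q,\alpha,\beta]$ be the least cost of a subset that produces the outputs $\alpha$ and satisfies the above condition at every $v\in V_Q$.

For single nodes the table is immediate. For a split, enumerate $\beta$ and the output values $\alpha_1,\alpha_2$ of the two parts. By statements 1 and 2, these determine $\alpha$ and the input values $\beta_1,\beta_2$. Minimise $M[Q_1,\alpha_1,\beta_1]+M[Q_2,\alpha_2,\beta_2]$.

The whole tree has no gates, and its single entry gives $S$. There are $O(n)$ pieces, and each split enumerates the values of $O(w)$ gates. The running time follows. ∎

For TVD and EI, one call to Lemma 3 with a feasible reference set would suffice. When $d_1<d_0$, the reference may satisfy a vertex by containing it, and then it need not supply any neighbours for the repair. We handle this by feeding the outputs back as further references.

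*Proof of Theorem 2.* Put
$$\lambda=2+2\lceil\log_2n\rceil,\qquad L=\lceil\lambda^2/\varepsilon\rceil,\qquad \eta=\frac{\varepsilon}{\lambda(L+\lambda)},\qquad \delta=\eta/4 .$$
By Lemma 1, compute a feasible set $T_0$ with $c(T_0)\le\lambda\,\mathrm{OPT}$. For $i=1,\dots,L$, obtain $T_i$ from Lemma 3 with references $T_0,\dots,T_{i-1}$. The union $U=T_0\cup\dots\cup T_L$ has cost at most $(L+\lambda)\mathrm{OPT}$.

Write $s_i(v)=|N(v)\cap T_i|$, and let $e_i(v)=d_{T_i}(v)-s_i(v)$ be the shortage of $v$. Call $v$ *bad in round $i\ge1$* if
$$e_i(v)>\eta\,|N(v)\cap(U\setminus T_i)|.$$
Let $D_i$ be the set of these vertices.

**Bad vertices are rare.** Let $v\in D_i$ and $j<i$. By (2),
$$e_i(v)\le\delta\bigl(s_i(v)-s_j(v)+2|N(v)\cap(T_j\setminus T_i)|\bigr)\le\delta\bigl(s_i(v)-s_j(v)\bigr)+\tfrac12e_i(v).$$
Therefore
$$0<e_i(v)\le2\delta\bigl(s_i(v)-s_j(v)\bigr).\tag{4}$$

Taking $j=0$ gives $d_{T_i}(v)>s_i(v)>s_0(v)\ge d_{T_0}(v)$. This forces $v\in T_0\setminus T_i$ and $s_i(v)>d_1(v)$. In particular, adding $v$ to $T_i$ satisfies $v$.

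If $v$ was also bad in an earlier round $j$, then its demand was $d_0(v)$ in both rounds. By (4),
$$e_j(v)=e_i(v)+s_i(v)-s_j(v)\ge2e_i(v).$$
Positive shortages are integers of size at most $n$, so $v$ is bad in at most $\lambda$ rounds. Thus
$$\sum_{i=1}^Lc(D_i)\le\lambda\,c(T_0)\le\lambda^2\,\mathrm{OPT}.$$
Choose the round $i$ with the cheapest $D_i$. Then $c(D_i)\le\varepsilon\,\mathrm{OPT}$.

**The other vertices are cheap to repair.** Every vertex $v\notin D_i$ with positive shortage has at least $e_i(v)/\eta$ neighbours in $U\setminus T_i$. We pick a set $R\subseteq U\setminus T_i$ greedily to remove these shortages.

Picking a neighbour of $v$ lowers both its shortage and its number of unused neighbours in $U\setminus T_i$ by one. Since $\eta\le1$, the second number always stays at least $1/\eta$ times the first.

Let $\Phi>0$ be the total remaining shortage of these vertices. Let $g(u)$ be the amount by which an unused vertex $u$ would reduce it. Then $\sum_ug(u)\ge\Phi/\eta$, so some $u$ with $g(u)\ge1$ satisfies
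$$c(u)\le\eta\,c(U)\,g(u)/\Phi .$$
Pick such a vertex and repeat. Initially $\Phi\le n^2$, so the terms $g(u)/\Phi$ sum to at most $1+\ln n^2\le\lambda$. Hence $c(R)\le\eta\lambda\,c(U)\le\varepsilon\,\mathrm{OPT}$.

Adding vertices never raises a demand. So $T_i\cup D_i\cup R$ is feasible, and its cost is at most $(1+2\varepsilon)\mathrm{OPT}$.

The total time is $(\log n/\varepsilon)^{O(w)}n^{O(1)}$. Since $(\ln n)^p\le p!\,n$ for every positive integer $p$, this is at most $(w/\varepsilon)^{O(w)}n^{O(1)}$. Halving $\varepsilon$ completes the proof. ∎

For a graph of clique-width $w$, an expression with $2^{O(w)}$ labels can be computed in time $f(w)n^{O(1)}$ [22]. Together with Section 3, this gives the following.

**Corollary 1.** *With arbitrary non-negative vertex costs, EI, TVD, Vector Domination and Bounded-Degree Deletion can be approximated within $1+\varepsilon$ in time $f(w,\varepsilon)n^{O(1)}$ on graphs of clique-width $w$, without violating any constraint.*

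Unless FPT = W[1], the exponent of $1/\varepsilon$ in Theorem 2 cannot be made independent of $w$. With unit costs, taking $\varepsilon<1/n$ gives an exact solution, and exact Bounded-Degree Deletion is W[1]-hard already for treewidth [3].

## 6 An EPTAS for unit interval graphs

Unit interval graphs have unbounded clique-width, but short stretches of them have small clique-width [21]. We combine this with the shifting technique of Baker [1], which was applied to EI on planar graphs in [13].

**Theorem 3.** *For $0<\varepsilon\le1/2$, Two-Demand Domination on unit interval graphs can be approximated within $1+\varepsilon$ in deterministic time $(1/\varepsilon)^{O(1/\varepsilon)}n^{O(1)}$.*

*Proof.* Compute positions $p(v)$ representing the graph [10]. Put $v$ in layer $\lfloor p(v)\rfloor$. Every edge lies within one layer or between consecutive layers.

Any $\ell$ consecutive layers have an $(\ell+1)$-expression. Insert their vertices by increasing fractional part of $p$, taking higher layers first in case of a tie. A new vertex of layer $t$ is adjacent to exactly those earlier vertices that lie in layers $t$ and $t+1$. So one label for each layer and one label for the new vertex suffice.

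Let $s=\lceil2/\varepsilon\rceil$. For each of the $s$ possible shifts, partition the layers into blocks of $s$ consecutive layers. Extend each non-empty block by one layer on either side, and set both demands to zero in the two added layers. Apply Theorem 2 to each extended block with $w=s+3$, and take the union of the results.

This union is feasible, because each vertex has its whole neighbourhood in the extension of its own block. We return the cheapest of the $s$ unions.

The restriction of an optimal solution to an extended block is feasible for that block. Over all shifts, each vertex lies in at most $s+2$ extended blocks. For some shift, the optima of the blocks therefore sum to at most $(1+2/s)\mathrm{OPT}$. The output costs at most $(1+\varepsilon)^2\mathrm{OPT}$, and rescaling $\varepsilon$ finishes the proof. ∎

## 7 Conclusion

Eliminating majority illusions is NP-hard even when the agents lie on a line, and so are $k$-Domination and both forms of vector domination. On these networks, and on networks of bounded clique-width, every demand can nevertheless be met at a cost arbitrarily close to the optimum.

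Two questions remain open. Our reduction for TVD uses two different demands, so it does not decide the complexity of total domination with one common demand $k$ on unit interval graphs. We also do not know whether Theorem 3 extends to all interval graphs, where short stretches can have unbounded clique-width.
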